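# Testing Local Connectivity in Dynamic Gene Coexpression with Any Number of Target Genes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The correlations between a transcription factor and its targets may change with a quantitative trait such as genetic ancestry. Kim and Nicolae (2021) test for such a change by adding up pairwise score statistics. For normal data and a fixed number of genes, they show that the sum converges to a sum of Gamma variables. We derive the null distribution of their statistic for an arbitrary number of genes and estimate it from the data. The correlations among the targets are unrestricted and may differ between individuals. The Gamma law, even with its true weights, fails once the effective number of targets reaches the order of the sample size, and we give a necessary and sufficient condition for it to hold. We then show that subtracting a jackknife variance estimate removes the need for normality. With $m$ weakly dependent targets and $N$ individuals, the corrected test detects a total noncentrality of order $\sqrt m+m/N$, up to an arbitrarily small power of $N$ in the second term. No valid test can improve on this order.

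## 1. Introduction

A transcription factor acts on many genes at once, so a change in its activity may appear as many small changes in coexpression. It is therefore natural to pool evidence over its targets when asking whether its connectivity depends on a trait. In expression studies, the targets often far outnumber the individuals.

Kim and Nicolae (2021) pool the evidence through the sum $d_1$ of pairwise Rao score statistics. Their Proposition 2 gives the limit of $d_1$ for normal data and a fixed number $K$ of genes. They leave two problems open: to retain an asymptotic calibration when $K$ exceeds the sample size $N$, and to dispense with normality. There is also a third difficulty. Their null hypothesis concerns one row of the covariance matrix, so correlations among the targets may still vary with the trait. The individuals are then not exchangeable, and the usual justification of permutation tests, or of rotation tests (Langsrud, 2005), is lost.

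Other work on high-dimensional sums of squares covers parts of this setting. Zhou (2017) tests covariance against a continuous covariate, but calibrates the quadratic statistic by permutation. Li and Chen (2012) compare covariance blocks between two groups under trace conditions that force a normal limit. Xu, Zhang and Wu (2014) and Wang and Xu (2022) obtain weighted chi-square approximations for general spectra. They work with sample means under conditions on joint moments, whereas every summand of $d_1$ is a nonlinear function of its own estimated nuisance parameters. Shu and Zhu (2026) treat studentized covariance differences under marginal moment conditions, but their size guarantee requires the number of summands to be $o(N)$.

We address all three difficulties. Proposition 1 gives the null distribution of $d_1$ and a consistent estimate of it, with an error bound that is uniform in $K$. Proposition 2 determines when the Gamma law survives. Proposition 3 gives a test that needs only moment conditions on individual genes and their residuals, and Proposition 4 shows that its detection rate is essentially optimal. The main step is an exact jackknife identity. It controls the combined effect of all the nuisance estimates without requiring them to be accurate simultaneously.

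Several ingredients are borrowed. Deleting diagonal terms is the device of Chen and Qin (2010). Leave-out corrections of quadratic statistics appear in Feng et al. (2015) and Kline, Saggio and Sølvsten (2020), and our difference calculations are in the tradition of Efron and Stein (1981). The reference distribution combines the multiplier quadratic forms of Dehling and Mikosch (1994) with jackknife values, as Chen and Kato (2020) do for suprema. The Gaussian comparison is Lindeberg's method, as used by Mossel, O'Donnell and Oleszkiewicz (2010) and by Xu, Zhang and Wu (2014), whose bound for means has the same exponent $1/14$.

Section 2 presents the model and the null distributions. Section 3 studies size and power analytically, and Section 4 discusses limitations. The proofs are in the appendices.

## 2. Methods

### 2.1. Score for one pair of genes

Gene 1 is the hub, and genes $k=2,\dots,K$ are its $m=K-1$ targets. For $i=1,\dots,N$, let

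$$y_{ik}=z_i^T\beta_k+u_{ik},\qquad k=1,\dots,K.$$

The vectors $u_i$ are independent, with mean zero and covariance matrices $\Sigma_i$. The variances do not depend on $i$, and by scale invariance we take them to be 1. Write $\rho_{ik}=E(u_{i1}u_{ik})$. The null hypothesis is

$$H_0:\quad \rho_{ik}\text{ does not depend on }i,\qquad k=2,\dots,K. \tag{2.1}$$

The other off-diagonal entries of $\Sigma_i$ are arbitrary, and $\Sigma_i$ may be singular.

The tested covariates $x_i\in\mathbb R^P$ and the mean covariates $z_i\in\mathbb R^R$ are nonrandom. We normalize them so that $\sum x_i=0$, $\sum x_ix_i^T=I_P$ and $\sum z_iz_i^T=I_R$. Put $h_i=\|x_i\|^2$.

Let $\rho_k=N^{-1}\sum_i\rho_{ik}$, assume $|\rho_k|<1$, and define

$$s_k=\sqrt{1-\rho_k^2},\qquad e_{ik}=\frac{u_{ik}-\rho_ku_{i1}}{s_k},\qquad (a_k,b_k)=\frac{(s_k,\rho_k)}{\sqrt{1+\rho_k^2}}.$$

Then $a_k^2+2b_k^2=1$. The standardized score in Appendix A of Kim and Nicolae (2021) simplifies to

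$$f_{ik}=\frac{\rho_ks_k^2+(1+\rho_k^2)u_{i1}u_{ik}-\rho_k(u_{i1}^2+u_{ik}^2)}{s_k^2\sqrt{1+\rho_k^2}}=a_ku_{i1}e_{ik}-b_k(e_{ik}^2-1). \tag{2.2}$$

For the sample version, let $\hat u_{i1}$ be the least squares residuals of the hub on $z_i$. Let $\hat e_{ik}$ be those of target $k$ on $z_i$ and the hub. Scale both to have mean square 1. Let $\hat\rho_k$ be the sample correlation of the two genes after regression on $z_i$. Substitution in the last expression of (2.2) gives $\hat f_{ik}$. Estimates that are undefined because a residual vector vanishes are set to zero. The statistics of Kim and Nicolae are

$$\hat r_k=\sum_ix_i\hat f_{ik},\qquad q_{1k}=\|\hat r_k\|^2,\qquad d_1=\sum_{k=2}^Kq_{1k}=\|\hat r\|^2,$$

where $\hat r\in\mathbb R^{Pm}$ stacks the $\hat r_k$.

We use the following conditions, for all $i,k$ and fixed constants $L,L_1,L_2,\ldots\ge1$.

- **(C1)** $\|x_i\|^2+\|z_i\|^2\le L(\log N)^L/N$.
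- **(C2)** $E|u_{i1}|^n\le L_n$ and $E|e_{ik}|^n\le L_n$ for every $n$.
- **(C3)** $|\rho_{ik}-\rho_k|\le Ls_k^2(\log N)^L/\sqrt N$.

Condition (C1) excludes individuals of high leverage. Under $H_0$, (C3) is automatic, and so is (C2) for normal data.

The dimensions $P,R$ are fixed, while $K$, the design and the error laws may change with $N$. The numbers $\epsilon,c>0$ and $\alpha,\gamma\in(0,1)$ are arbitrary but fixed. Constants $C$ depend only on these fixed quantities, and bounds are asserted for $N\ge C$. We write $\operatorname{Kol}$ for the Kolmogorov distance, and $\operatorname{Kol}^*$ when the first law is conditional on the data.

### 2.2. Null distribution for local connectivity

Let $V_i\in\mathbb R^{Pm}$ stack the vectors $x_i(f_{ik}-Ef_{ik})$, and put

$$\mathcal H_i=\operatorname{Cov}(V_i),\qquad \mathcal H=\sum_i\mathcal H_i,\qquad U=\sum_{i\ne j}V_i^TV_j,\qquad \sigma_0^2=\operatorname{Var}U=2\sum_{i\ne j}\operatorname{tr}(\mathcal H_i\mathcal H_j).$$

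For fixed $K$, the fluctuation of $d_1$ comes from $U$ alone. For large $K$ there is a second contribution $\sum_i\ell_i$, where

$$\ell_i=\sum_{k=2}^K\Big[h_i(f_{ik}^2-1)-\frac PN\big\{a_k^2e_{ik}^2+(a_ku_{i1}-2b_ke_{ik})^2-2\big\}\Big]. \tag{2.3}$$

The term in braces is the effect of estimating the variances and correlations. Let $(\tilde V_i,\tilde\ell_i)$ be independent centered normal vectors with the covariance matrices of $(V_i,\ell_i)$. Define

$$\tilde U=\sum_{i\ne j}\tilde V_i^T\tilde V_j,\qquad \tilde T=\tilde U+\sum_i\tilde\ell_i,\qquad \sigma^2=\operatorname{Var}\tilde T.$$

We also need

$$a_*=\frac1m\sum_ka_k^2,\qquad v_X=N\sum_i\Big(h_i-\frac PN\Big)^2,\qquad \tau^2=\frac{2a_*^2v_Xm^2}{N}.$$

The number $a_*$ is small only if almost all targets are almost perfectly correlated with the hub. For $P=1$, $v_X$ is the sample kurtosis of the covariate minus one, and it vanishes only for two groups of equal size.

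To estimate the law of $\tilde T$, let $\hat r^{j}$ be the score vector recomputed without individual $j$, keeping the remaining $x_i$ unchanged. Set

$$\hat V_j=\hat r-\hat r^{j},\qquad \hat A_{ij}=\hat V_i^T\hat V_j\,\mathbf 1\{i\ne j\}.$$

Let $\hat\ell_i$ be (2.3) with the full-sample estimates substituted. For $g\sim\mathcal N(0,I_N)$ independent of the data, put

$$U^*=g^T\hat Ag,\qquad T^*=U^*+\hat\ell^Tg.$$

These conditional laws are determined by one $N\times N$ eigendecomposition. The total cost is $O(N^2K+N^3)$.

**Proposition 1.** *Assume $H_0$ and (C1), and suppose that each pair $(u_{i1},u_{ik})$ is bivariate normal. Then $\sigma\ge\tau$, and for every $K$,*

$$\operatorname{Kol}(d_1-Pm,\tilde T)+E\operatorname{Kol}^*(T^*,\tilde T)\le CN^\epsilon\Big(\frac m{N\sigma}\Big)^{1/14}. \tag{2.4}$$

*In particular, if $a_*\ge c$ and $v_X\ge c$, the bound is $CN^{\epsilon-1/28}$. The test that compares $d_1-Pm$ with the conditional $1-\alpha$ quantile of $T^*$ then has size tending to $\alpha$, uniformly over $K$ and $\Sigma_1,\dots,\Sigma_N$.*

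We next compare this result with the Gamma law. Let $Q=\sum_j\lambda_j\chi^2_{1,j}$, where the $\lambda_j$ are the eigenvalues of $\mathcal H$ and the chi-square variables are independent. If $u_i\sim\mathcal N(0,\Sigma)$ for all $i$, then (2.2) gives $\mathcal H=H\otimes I_P$, with

$$H_{kl}=a_ka_l\omega_{kl}+2b_kb_l\omega_{kl}^2,\qquad \omega_{kl}=E(e_{ik}e_{il}). \tag{2.5}$$

In that case $Q$ is the sum of Gamma variables of Kim and Nicolae, namely independent $\chi^2_P$ variables weighted by the eigenvalues of $H$.

**Proposition 2.** *Assume $H_0$, (C1) and multivariate normal errors.*

*(a) If $m\le N^{1-\gamma}$, then $\operatorname{Kol}(d_1,Q)\to0$, whether or not the $\Sigma_i$ are equal.*

*(b) Suppose that $\Sigma_i=\Sigma$ for all $i$ and $a_*\ge c$. Suppose also that either $v_X\ge c$ or $m\le N^{2-\gamma}$. Then, for a standard normal $\xi$ independent of $Q$,*

$$\operatorname{Kol}(d_1,\,Q+\tau\xi)\to0.$$

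*Moreover,*

$$\operatorname{Kol}(d_1,Q)\to0\quad\Longleftrightarrow\quad \frac{v_X}{N}\cdot\frac{m^2}{\operatorname{tr}H^2}\to0. \tag{2.6}$$

The ratio $m^2/\operatorname{tr}H^2$ is the effective number of targets. When $v_X$ is of order one, the Gamma law holds exactly when this number is $o(N)$. The extra term $\tau\xi$ arises because all the pairwise statistics use the same $N$ values of the hub. Accurate estimation of $H$ would therefore not be enough to extend the original result.

### 2.3. Test for local connectivity without normality

Without normality, $Pm$ is no longer the correct center for $d_1$. We subtract a jackknife variance estimate instead:

$$d^\circ=d_1-\sum_{j=1}^N\|\hat r-\hat r^{j}\|^2. \tag{2.7}$$

This also removes the contribution (2.3). The reference variable is $U^*=\sum_j\hat\lambda_j\chi^2_{1,j}$, where the $\hat\lambda_j$ are the eigenvalues of $\hat A$. Let $\hat c_\alpha$ be its conditional $1-\alpha$ quantile.

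**Proposition 3.** *Assume $H_0$, (C1) and (C2). For every $K$,*

$$\operatorname{Kol}(d^\circ,\tilde U)+E\operatorname{Kol}^*(U^*,\tilde U)\le CN^\epsilon\Big(\frac m{N\sigma_0}\Big)^{1/14}. \tag{2.8}$$

*The test that rejects when*

$$d^\circ>\hat c_\alpha+mN^{\gamma-1} \tag{2.9}$$

*has size at most $\alpha+o(1)$, uniformly over all $K$ and all such error laws. Its size tends to $\alpha$ whenever $\sigma_0\ge mN^{2\gamma-1}$.*

No assumption is made on the dependence among targets. That dependence may change with $x_i$, and so may the skewness and kurtosis of every gene.

To interpret (2.8), let $H_i$ be the covariance matrix of $(f_{ik})_k$. Then

$$\sigma_0^2=2\sum_{i\ne j}(x_i^Tx_j)^2\operatorname{tr}(H_iH_j),\qquad \sum_{i\ne j}(x_i^Tx_j)^2=P-\sum_ih_i^2\to P. \tag{2.10}$$

Hence $\sigma_0\ge c\sqrt m$ if all $H_i\succeq cI$, or if the $H_i$ are equal with diagonal entries at least $c$. In either case (2.8) tends to zero for $m\le N^{2-\gamma}$, and the margin in (2.9) can be omitted in that range.

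## 3. Size and Power Studies

We first quantify the failure of the Gamma law. Take $\Sigma=I$ and $P=1$, so that $Q=\chi^2_m$. Let $m/N\to\mu_0\in(0,\infty)$ and $v_X\to v$. By Proposition 2(b), the test based on the true $Q$ has limiting size

$$1-\Phi\Big(\frac{\Phi^{-1}(1-\alpha)}{\sqrt{1+\mu_0v}}\Big).$$

| Covariate | $v$ | $\mu_0=1$ | $\mu_0=10$ | $\mu_0=100$ |
|---|---|---|---|---|
| Two equal groups | 0 | 0.05 | 0.05 | 0.05 |
| Uniform | 0.8 | 0.11 | 0.29 | 0.43 |
| Normal | 2 | 0.17 | 0.36 | 0.45 |

*Table 1. Limiting size of the Gamma calibration at $\alpha=0.05$, evaluated from the formula. The calibrations by $T^*$ and $U^*$ have limiting size 0.05 in every cell.*

For power, let $\nu\in\mathbb R^{Pm}$ stack the vectors

$$\nu_k=\sum_ix_iEf_{ik}=\frac{\sqrt{1+\rho_k^2}}{1-\rho_k^2}\sum_ix_i\rho_{ik}.$$

Thus $\|\nu\|^2$ is the total noncentrality of the pairwise scores.

**Proposition 4.** *(a) Under (C1)–(C3), the power of (2.9) tends to one if*

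$$\|\nu\|^2/(\sigma_0+mN^{\gamma-1})\to\infty.$$

*(b) Let $P=1$, fix a design satisfying (C1), and let $0<\theta\le1$. There is a finite family of alternatives satisfying (C2) and (C3), with $\|\nu\|^2=m\theta^2$ and $\sigma_0^2\le2m$, that has the following property. Every test of level $\alpha$ over the null models of Proposition 3 has, at some member of the family, power at most*

$$\alpha+\min\big\{\theta\sqrt N,\ (e^{m\theta^4/2}-1)^{1/2}\big\}.$$

The minimum tends to zero when $\|\nu\|^2=o(\sqrt m+m/N)$. Among alternatives with $\sigma_0=O(\sqrt m)$, the test (2.9) therefore has the optimal detection rate for $m\le N^{2-2\gamma}$. It is within a factor $N^\gamma$ of that rate for every larger $m$.

## 4. Discussion

The statistic of Kim and Nicolae can be calibrated for any number of targets without estimating the covariance matrix of the genes. The corrected statistic has two further advantages. It does not require normality, and its null fluctuations can be much smaller. For independent normal genes with $v_X\asymp1$ and $N\ll m\le N^{2-\gamma}$, they have order $\sqrt m$, compared with $m/\sqrt N$ for $d_1$.

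The results have limitations. We do not claim that the exponent $1/14$ is optimal, and the bounds do not certify accuracy at small sample sizes. We report no simulations or data analysis. As in the original model, the mean must be correctly specified and the variances constant. Finally, the size of (2.9) is shown to approach $\alpha$ only when $\sigma_0$ exceeds $m/N$ by a power of $N$. Outside that range the test remains asymptotically valid but may be conservative.

## Appendix A. Expansion of the score vector

For a deterministic $a>0$, write $Y\prec a$ if

$$(E|Y|^n)^{1/n}\le C_{n,\epsilon}N^\epsilon a\qquad\text{for all }n\ge1,\ \epsilon>0,$$

uniformly over indices and models. For vectors and matrices this refers to the norm. Such bounds can be multiplied, by Hölder's inequality. Any number of them can be added, by Minkowski's inequality, so no union bound over genes is needed.

We use Rosenthal's (1970) inequality: for independent centered $Y_j$ and $n\ge2$,

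$$E\Big|\sum Y_j\Big|^n\le C_n\Big\{\Big(\sum EY_j^2\Big)^{n/2}+\sum E|Y_j|^n\Big\}.$$

Consider families $F=(F^S)$, indexed by sets $S$ of at most two deleted individuals, where $F^S$ depends only on $(u_i)_{i\notin S}$. We abbreviate $F^\emptyset$ to $F$, and put $\nabla_jF^S=F^S-F^{S\cup\{j\}}$. Say that $F\in\mathcal R(a)$ if

$$F\prec a,\qquad \nabla_jF\prec aN^{-1/2},\qquad \nabla_i\nabla_jF\prec aN^{-1}\quad(i\ne j).$$

Three rules hold in fixed dimension.

1. If $F^S=\sum_{i\notin S}w_i(u_i)$, with $w_i\prec aN^{-1/2}$ and $\sum_iEw_i\prec a$, then $F\in\mathcal R(a)$. This follows from Rosenthal's inequality.
2. The product of members of $\mathcal R(a)$ and $\mathcal R(b)$ belongs to $\mathcal R(ab)$. Apply $\nabla_j(FG)=(\nabla_jF)G+F^j\nabla_jG$ twice.
3. If $F\in\mathcal R(N^{-1/2})$ and $\varphi$ is smooth with bounded derivatives, then $\varphi(F)-\varphi(0)-\varphi'(0)F\in\mathcal R(N^{-1})$.

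For the third rule, write the integral Taylor remainder as $\varphi_2(F)[F,F]$. The function $\varphi_2$ and its first two derivatives are bounded. The first and second differences of $\varphi_2(F)$ are therefore bounded by $C|\nabla_jF|$ and $C(|\nabla_iF||\nabla_jF|+|\nabla_i\nabla_jF|)$. Thus $\varphi_2(F)\in\mathcal R(1)$, and the second rule applies.

**Lemma 1.** *Under (C1)–(C3), the score vector computed without the individuals in $S$ satisfies*

$$\hat r^S=\nu+\sum_{i\notin S}V_i+G^S,$$

*where every coordinate of $G$ belongs to $\mathcal R(N^{-1/2})$.*

*Proof.* Fix a coordinate $(k,p)$, and write

$$\eta_i=\begin{pmatrix}u_{i1}\\e_{ik}\end{pmatrix},\qquad B=\begin{pmatrix}0&a_k/2\\a_k/2&-b_k\end{pmatrix}.$$

With the trace inner product, $f_{ik}=\langle B,\eta_i\eta_i^T-I\rangle$. Also $\operatorname{tr}B^2=1/2$. Taking all sums over $i\notin S$, define

$$W=\sum x_{ip}(\eta_i\eta_i^T-I),\qquad \Xi=\sum z_i\eta_i^T,\qquad \bar x=\sum x_{ip},$$

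$$\Delta=\frac1N\sum(\eta_i\eta_i^T-I),\qquad \Upsilon=\sum x_{ip}z_i\eta_i^T,\qquad \Psi=\sum x_{ip}z_iz_i^T.$$

The matrices $E\eta_i\eta_i^T-I$ sum to zero over the full sample, and each is $\prec N^{-1/2}$ by (C3). Rule 1 gives $W,\Xi,\bar x\in\mathcal R(1)$ and $\Delta,\Upsilon,\Psi\in\mathcal R(N^{-1/2})$.

Let $M=\sum_{i\notin S}z_iz_i^T$. By (C1), the deterministic families $M^{-1}-I$ and $N/(N-|S|)-1$ belong to $\mathcal R(N^{-1/2})$, and $\Psi-\Psi^\emptyset\in\mathcal R(N^{-1})$.

Put $\Theta=M^{-1}\Xi$. The residuals $\check\eta_i=\eta_i-\Theta^Tz_i$ have second moment matrix $\Gamma$, where

$$\Gamma-I=\frac N{N-|S|}\Big(\Delta-\frac1N\Xi^TM^{-1}\Xi\Big)\in\Delta+\mathcal R(N^{-1}).$$

Suppose that $\|\Gamma-I\|\le1/2$, and let $\Lambda$ be the inverse of the lower Cholesky factor of $\Gamma$. Then $(\hat u_{i1},\hat e_{ik})^T=\Lambda\check\eta_i$, and $(\hat\rho_k,\hat s_k)$ is the unit vector in the direction $(\rho_k,s_k)\Lambda^{-1}$. Writing $\hat B$ for $B$ evaluated at these estimates, we have

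$$\hat f_{ik}=\langle\mathcal B(\Gamma),\check\eta_i\check\eta_i^T-\Gamma\rangle,\qquad \mathcal B(\Gamma)=\Lambda^T\hat B\Lambda.$$

The function $\mathcal B$ is jointly smooth in the positive definite matrix $\Gamma$ and the point $(\rho_k,s_k)$ of the unit circle. By compactness, its derivatives near $I$ are bounded uniformly in $k$. It satisfies $\mathcal B(I)=B$ and $\operatorname{tr}\{(\mathcal B(\Gamma)\Gamma)^2\}=1/2$. Differentiating the last identity at $I$ gives, for symmetric $D$,

$$\langle\mathcal B'[D],B\rangle=-\operatorname{tr}(B^2D), \tag{A.1}$$

where $\mathcal B'$ is the derivative at $I$. Summing over individuals gives

$$\hat r^S_{kp}=\big\langle\mathcal B(\Gamma),\ W-2\Upsilon^T\Theta+\Theta^T\Psi\Theta-\bar x(\Gamma-I)\big\rangle. \tag{A.2}$$

Extend $\mathcal B$ beyond $\|\Gamma-I\|\le1/2$ by a smooth cutoff. Since $\Gamma-I\prec N^{-1/2}$, the exceptional event has probability $O(N^{-n})$ for every $n$. The left side of (A.2) is always at most $2N^{3/2}$ in absolute value, and the right side is $\prec1$. Their difference is therefore $\prec N^{-2}$ for every $S$, and so belongs to $\mathcal R(N^{-1})$.

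The three rules now give $\hat r_{kp}\in\langle B,W\rangle+G_2+\mathcal R(N^{-1})$, where

$$G_2=\langle\mathcal B'[\Delta],W\rangle+\langle B,\,-2\Upsilon^T\Xi+\Xi^T\Psi^\emptyset\Xi-\bar x\Delta\rangle\in\mathcal R(N^{-1/2}). \tag{A.3}$$

Finally,

$$\langle B,W^S\rangle=\nu_{kp}+\sum_{i\notin S}V_{i,kp}-\sum_{i\in S}x_{ip}Ef_{ik}.$$

The last sum belongs to $\mathcal R(N^{-1/2})$, and it vanishes under $H_0$. ∎

## Appendix B. Derivation of the jackknife correction

Put $\mu=m/N$. Summing the bounds for the $Pm$ coordinates gives

$$\|V_i\|^2\prec\mu,\quad \|\mathcal H_i\|\prec\mu,\quad \|G\|^2\prec\mu,\quad \|\nabla_jG\|^2\prec\frac\mu N,\quad \|\nabla_i\nabla_jG\|^2\prec\frac\mu{N^2}. \tag{B.1}$$

Here unmarked matrix norms are operator norms. Write

$$V=\sum_iV_i,\qquad \lambda=\|\mathcal H\|,\qquad A_{ij}=V_i^TV_j\mathbf 1\{i\ne j\},\qquad \mathcal E=\sqrt{\sigma_0\mu}+\mu.$$

**Lemma 2.** *Under (C1)–(C3),*

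$$\lambda\le\sigma_0+\max_i\|\mathcal H_i\|, \tag{B.2}$$

$$E\big|d^\circ-\|\nu\|^2-2\nu^T(V+G)-U\big|\prec\mathcal E, \tag{B.3}$$

$$E\|\hat A-A\|_F\prec\mathcal E. \tag{B.4}$$

*Proof.* Let $v$ be a leading unit eigenvector of $\mathcal H$. Then

$$\lambda^2=\sum_iv^T\mathcal H_i^2v+\sum_{i\ne j}E\{(v^TV_i)(V_i^TV_j)(V_j^Tv)\}.$$

The first sum is at most $\lambda\max_i\|\mathcal H_i\|$. The second is at most $\sigma_0\lambda$ by the Cauchy–Schwarz inequality. This proves (B.2).

Since $\hat V_j=V_j+\nabla_jG$, expanding (2.7) gives the exact identity

$$d^\circ=\|\nu\|^2+2\nu^T(V+G)+U+2\sum_jV_j^TG^j+\|G\|^2-\sum_j\|\nabla_jG\|^2. \tag{B.5}$$

The last two terms are $\prec\mu$. Put $Y_j=V_j^TG^j$. Because $G^j$ is independent of $V_j$,

$$\sum_jEY_j^2=\sum_jE\|\mathcal H_j^{1/2}(G-\nabla_jG)\|^2\le2\lambda E\|G\|^2+2\sum_j\|\mathcal H_j\|E\|\nabla_jG\|^2\prec\lambda\mu+\mu^2.$$

For $i\ne j$, write $Y_i=V_i^TG^{ij}+V_i^T\nabla_jG^i$. The first part does not involve $u_j$, so it is orthogonal to $Y_j$. The second part has mean zero given all observations other than $u_i$, so it is orthogonal to $V_j^TG^{ij}$. Therefore

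$$EY_iY_j=E\{(V_i^T\nabla_jG^i)(V_j^T\nabla_iG^j)\}.$$

Using $\nabla_jG^i=\nabla_jG-\nabla_i\nabla_jG$, we obtain

$$\begin{aligned}\sum_{i\ne j}|EY_iY_j|&\le\sum_{i\ne j}E\|\mathcal H_i^{1/2}\nabla_jG^i\|^2\\&\le2\lambda\sum_jE\|\nabla_jG\|^2+2\sum_{i\ne j}\|\mathcal H_i\|E\|\nabla_i\nabla_jG\|^2\prec\lambda\mu+\mu^2.\end{aligned}$$

Together with (B.2), this proves (B.3).

Let $\mathbf V$ and $\mathbf D$ have rows $V_i^T$ and $(\nabla_iG)^T$. Removing a diagonal does not increase the Frobenius norm, so

$$\|\hat A-A\|_F\le2\|\mathbf V\|\|\mathbf D\|_F+\|\mathbf D\|_F^2.$$

We have $\|\mathbf D\|_F^2\prec\mu$ and $\|\mathbf V\|^2\le\|A\|_F+\max_i\|V_i\|^2$. Also $E\|A\|_F^2=\sigma_0^2/2$, and the maximum of $N$ variables that are $\prec\mu$ is again $\prec\mu$. The Cauchy–Schwarz inequality gives (B.4). ∎

**Lemma 3.** *Under the assumptions of Proposition 1,*

$$E\Big|d_1-Pm-U-\sum_i\ell_i\Big|\prec\mathcal E,\qquad \|\hat\ell-\ell\|\prec\mu.$$

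*Moreover, $E\ell_i=0$, $\ell_i\prec\mu$ and $\sum_iE\ell_i^2\ge\tau^2$.*

*Proof.* Here $\nu=0$, and

$$d_1-d^\circ=\sum_j\|V_j\|^2+2\sum_jV_j^T\nabla_jG+\sum_j\|\nabla_jG\|^2.$$

The first sum equals $Pm+\sum_{j,k}h_j(f_{jk}^2-1)$, and the last is $\prec\mu$.

For the middle sum, fix $(k,p)$ and put $v_j=x_{jp}f_{jk}$. The $\mathcal R(N^{-1})$ remainder of $G_{kp}$ contributes $\prec N^{-1}$ to $\sum_jv_j\nabla_jG_{kp}$. The term $G_2$ in (A.3) is a sum of boundedly many products $c_0F_1F_2$. In each, $c_0\prec N^{-1/2}$ is deterministic and $F_1,F_2$ are entries of $W$, $\sqrt N\Delta$, $\Xi$, $\sqrt N\Upsilon$ or $\bar x$.

Write $F_t=\sum_jw_{tj}$, with $w_{tj}\prec N^{-1/2}$. Then

$$\nabla_j(F_1F_2)=w_{1j}F_2+w_{2j}F_1-w_{1j}w_{2j}.$$

Put $\kappa(F_t)=\sum_jE(v_jw_{tj})$. Rosenthal's inequality gives $\sum_jv_jw_{tj}-\kappa(F_t)\prec N^{-1/2}$, and directly $\sum_jv_jw_{1j}w_{2j}\prec N^{-1/2}$. Thus

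$$\sum_jv_j\nabla_j(c_0F_1F_2)-c_0\{\kappa(F_1)F_2+\kappa(F_2)F_1\}\prec N^{-1}.$$

Now $\eta_j\sim\mathcal N(0,I_2)$. The coefficient $\kappa$ vanishes for $\Xi$ and $\Upsilon$ because odd moments vanish. It vanishes for $\bar x$ because $Ev_j=0$, and for $\Delta$ because $\sum_jx_{jp}=0$. For $W$ it equals $2B\sum_jx_{jp}^2=2B$. By (A.1), up to an error $\prec N^{-1}$,

$$2\sum_jv_j\nabla_jG_{kp}=4\langle\mathcal B'[\Delta],B\rangle=-4\operatorname{tr}(B^2\Delta)=-\frac1N\sum_i(\|2B\eta_i\|^2-2).$$

The summand is the expression in braces in (2.3). Summing over $(k,p)$ and using (B.3) proves the first claim.

The representation in Appendix A shows that $\hat u_{i1}-u_{i1}$, $\hat e_{ik}-e_{ik}$, $\hat a_k-a_k$ and $\hat b_k-b_k$ are all $\prec N^{-1/2}$. The exceptional event is handled as before. Hence $\hat\ell_i-\ell_i\prec mN^{-3/2}$, which gives $\|\hat\ell-\ell\|\prec\mu$.

The bound $\ell_i\prec\mu$ is immediate from (2.3). Finally, $a_k^2+2b_k^2=1$ gives

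$$E(\ell_i\mid u_{i1})=ma_*(h_i-P/N)(u_{i1}^2-1)=:\ell_i^0. \tag{B.6}$$

So $E\ell_i=0$ and $\sum E\ell_i^2\ge\sum E(\ell_i^0)^2=\tau^2$. ∎

## Appendix C. Derivation of the distributions of $d_1$ and $d^\circ$

We use two published inequalities. First, if $Y$ is a nonconstant polynomial of degree at most two in a normal vector, then (Carbery and Wright, 2001)

$$\sup_x\Pr\{|Y-x|\le t\sqrt{\operatorname{Var}Y}\}\le C\sqrt t,\qquad t>0. \tag{C.1}$$

Second, suppose that such a $Y$ has variance one. For any $Y'$ and $t_0>0$, the smoothing inequality (Petrov, 1975, Chapter V, Theorem 1) and (C.1) give

$$\operatorname{Kol}(Y',Y)\le C\int_{-t_0}^{t_0}\frac{|Ee^{itY'}-Ee^{itY}|}{|t|}\,dt+Ct_0^{-1/2}. \tag{C.2}$$

Both constants are absolute.

**Lemma 4.** *Let $(V_i,\ell_i)$ be any independent centered vectors with $\|V_i\|^2\prec\mu$ and $\ell_i\prec\mu$. Let $J$ be diagonal with entries $\pm1$, and set*

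$$T=\sum_{i\ne j}V_i^TJV_j+\sum_i\ell_i.$$

*Define $\tilde T$ in the same way from independent centered normal vectors with the same covariance matrices. Suppose that $\delta=\mu/\sigma\le1$, $\operatorname{Var}T\le2\sigma^2$ and $\|\sum_i\operatorname{Cov}V_i\|\prec\sigma$. Then, uniformly in $t$,*

$$|Ee^{itT/\sigma}-Ee^{it\tilde T/\sigma}|\prec|t|^3\sqrt\delta.$$

*If each $(V_i,\ell_i)$ is symmetric about zero, the difference is also $\prec t^4\delta$.*

*Proof.* Replace the vectors by their normal versions one at a time. At step $i$, the part involving individual $i$ is

$$D_i=2V_i^TJV_{-i}+\ell_i,$$

where $V_{-i}$ is the sum of the other vectors, some already replaced. Let $\tilde D_i$ be the same expression after replacement. Given the other vectors, $D_i$ and $\tilde D_i$ have the same first two moments. In the symmetric case their third moments also agree. By Taylor's formula, the total error is at most

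$$(|t|/\sigma)^n\sum_i(E|D_i|^n+E|\tilde D_i|^n),$$

with $n=3$ in general and $n=4$ in the symmetric case.

Direct calculation gives $\sum_iED_i^2\le2\operatorname{Var}T$. The normal vectors satisfy the same $\prec$ bounds as the original ones. Rosenthal's inequality, conditional on $V_i$, gives for every $n'\ge2$

$$\|V_i^TJV_{-i}\|_{L^{n'}}\le C_{n',\epsilon}N^\epsilon(\sqrt{\sigma\mu}+N^{1/n'}\mu).$$

Since $n'$ can be arbitrarily large, $D_i\prec\sqrt{\sigma\mu}$. Truncate at $N^\epsilon\sqrt{\sigma\mu}$ and use a high moment for the tail. This yields

$$E|D_i|^n\le(N^\epsilon\sqrt{\sigma\mu})^{n-2}ED_i^2+CN^{-1}(\sigma\mu)^{n/2}.$$

Hence $\sum_iE|D_i|^n\prec\sigma^n\delta^{(n-2)/2}$. The same holds for $\tilde D_i$. ∎

*Proof of Proposition 1.* Lemma 3 gives $\sigma^2=\sigma_0^2+\sum E\ell_i^2\ge\tau^2$. We may assume $\delta=\mu/\sigma\le1$, since otherwise (2.4) is trivial. Then $\lambda\prec\sigma$ and $\mathcal E/\sigma\le2\sqrt\delta$. With $\psi(t)=Ee^{it\tilde T/\sigma}$, Lemmas 3 and 4 give

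$$|Ee^{it(d_1-Pm)/\sigma}-\psi(t)|\prec(|t|+|t|^3)\sqrt\delta. \tag{C.3}$$

For the conditional law we use the two-copy argument of Hoeffding (1952). Let $T_g=g^TAg+\ell^Tg$, and let $\psi^*$ be the characteristic function of $T_g/\sigma$ given the data. The vectors $g_i(V_i,\ell_i)$ are symmetric and have the covariance matrices of $(V_i,\ell_i)$. Lemma 4 gives $|E\psi^*(t)-\psi(t)|\prec t^4\delta$.

For an independent copy $g'$, we have $E|\psi^*(t)|^2=Ee^{it(T_g-T_{g'})/\sigma}$. Apply Lemma 4, with $J=\operatorname{diag}(I,-I)$, to the symmetric vectors

$$\big((g_iV_i,\ g_i'V_i),\ (g_i-g_i')\ell_i\big).$$

The vectors $g_i(V_i,\ell_i)$ and $g_i'(V_i,\ell_i)$ are uncorrelated. The normal version of $T_g-T_{g'}$ is therefore the difference of two independent copies of $\tilde T$. It follows that $\big|E|\psi^*|^2-|\psi|^2\big|\prec t^4\delta$, and hence $E|\psi^*-\psi|^2\prec t^4\delta$.

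Since $A$ and $\hat A$ have zero diagonals,

$$E\{(T^*-T_g)^2\mid\text{data}\}=2\|\hat A-A\|_F^2+\|\hat\ell-\ell\|^2.$$

By (B.4) and Lemma 3,

$$E\big|E(e^{itT^*/\sigma}\mid\text{data})-\psi(t)\big|\prec(|t|+t^2)\sqrt\delta. \tag{C.4}$$

Inserting (C.3) and (C.4) in (C.2), with $t_0=\delta^{-1/7}$, proves (2.4). If $a_*,v_X\ge c$, then $\delta\le\mu/\tau\le CN^{-1/2}$.

For the size, let $\varepsilon_N\to0$ be the bound in (2.4), and let $F$ be the continuous distribution function of $\tilde T$. By Markov's inequality, $\operatorname{Kol}^*(T^*,\tilde T)\le\sqrt{\varepsilon_N}$ except with probability $\sqrt{\varepsilon_N}$. On that event, the value of $F$ at the estimated quantile is within $\sqrt{\varepsilon_N}$ of $1-\alpha$. The size is therefore $\alpha+O(\sqrt{\varepsilon_N})$. ∎

*Proof of Proposition 3.* Repeat the preceding proof with $\ell=\hat\ell=0$ and $\sigma=\sigma_0$, using (B.3) in place of Lemma 3. This does not use normality, and it gives (2.8).

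If $\sigma_0\ge\mu N^{\gamma/2}$, the bound tends to zero uniformly. The test without the margin then has size $\alpha+o(1)$, and the margin can only reduce the size.

Suppose instead that $\sigma_0<\mu N^{\gamma/2}$. Chebyshev's inequality gives $|\hat c_\alpha|\le C\|\hat A\|_F$. By Lemma 2,

$$E|d^\circ|+E|\hat c_\alpha|\prec\sigma_0+\mu\le2\mu N^{\gamma/2}.$$

The margin is $\mu N^\gamma$, so Markov's inequality shows that the rejection probability tends to zero uniformly.

Finally, if $\sigma_0\ge\mu N^{2\gamma}$, the margin is $o(\sigma_0)$. By (C.1) and (2.8), it changes the size by $o(1)$. ∎

## Appendix D. Range of validity of the Gamma law

*Proof of Proposition 2.* Realize $Q$ as $\|\sum_i\tilde V_i\|^2$. Since $\operatorname{tr}\mathcal H=Pm$,

$$\tilde T+Pm=Q+\sum_i\tilde\ell_i-\sum_i(\|\tilde V_i\|^2-\operatorname{tr}\mathcal H_i). \tag{D.1}$$

The last sum has variance $2\sum_i\operatorname{tr}\mathcal H_i^2$. We use the following consequence of (C.1) and Chebyshev's inequality: if $Y$ is as in (C.1) and $EY'^2=o(\operatorname{Var}Y)$, then $\operatorname{Kol}(Y+Y',Y)\to0$.

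(a) We have $\operatorname{tr}\mathcal H^2\ge Pm$, whereas

$$\sum_i\operatorname{tr}\mathcal H_i^2+\sum_iE\ell_i^2\prec m^2/N\le mN^{-\gamma}.$$

Both sums in (D.1) are therefore negligible relative to $Q$. Also $\sigma^2\sim2\operatorname{tr}\mathcal H^2$, so $\mu/\sigma\le N^{-1/2}$. Proposition 1 completes the proof.

(b) By (2.10), $\sigma_0^2\sim2P\operatorname{tr}H^2\ge2Pm$. Since also $\sigma\ge\tau$, either of the two hypotheses makes (2.4) tend to zero. The last sum in (D.1) has variance $2\sum_ih_i^2\operatorname{tr}H^2=o(\operatorname{tr}H^2)$.

With $\ell_i^0$ as in (B.6), write

$$\ell_i=\ell_i^0+(h_i-P/N)\sum_k\zeta_{ik}+h_i\sum_k\phi_{ik}, \tag{D.2}$$

where

$$\zeta_{ik}=-4a_kb_ku_{i1}e_{ik}+(a_k^2+4b_k^2)(e_{ik}^2-1),\qquad \phi_{ik}=f_{ik}^2-1-a_k^2(u_{i1}^2-1)-\zeta_{ik}.$$

For fixed $i$, represent $f_{ik}$ as a double Wiener integral $I_2(F_k)$, so that $2\langle F_k,F_l\rangle=H_{kl}$. The product formula

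$$I_2(F)^2=I_4(F\otimes F)+4I_2(F^2)+2\|F\|_F^2$$

(Janson, 1997) identifies $\phi_{ik}$ as $I_4(F_k\otimes F_k)$. Symmetrization does not increase the tensor norm, so

$$\operatorname{Var}\sum_k\phi_{ik}\le24\sum_{k,l}\langle F_k,F_l\rangle^2=6\operatorname{tr}H^2.$$

The last terms of (D.2) thus have total variance $o(\operatorname{tr}H^2)$.

For the middle terms, $|\operatorname{Cov}(\zeta_{ik},\zeta_{il})|\le C|\omega_{kl}|$. The two matrices added in (2.5) are positive semidefinite, so each has Frobenius norm at most $\|H\|_F$. The matrix $(\omega_{kl}^4)$ is also positive semidefinite. Apply the triangle inequality for its seminorm to the vector with entries $1=a_k^2+2b_k^2$:

$$\Big(\sum\omega_{kl}^4\Big)^{1/2}\le\Big(\sum a_k^2a_l^2\omega_{kl}^4\Big)^{1/2}+\Big(\sum4b_k^2b_l^2\omega_{kl}^4\Big)^{1/2}\le2\|H\|_F.$$

By Hölder's inequality and $a_*\ge c$, the middle terms have total variance at most

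$$C\frac{v_X}Nm^{3/2}\|H\|_F^{1/2}\le C\Big(\frac{v_X}N\Big)^{1/4}\tau^{3/2}\|H\|_F^{1/2}=o(\tau^2+\operatorname{tr}H^2),$$

because $v_X/N\le\sum h_i^2\to0$.

Construct the normal versions of $V_i$ and the three parts of (D.2) jointly. Since $E(V_i\mid u_{i1})=0$, the variable $\ell_i^0$ is uncorrelated with $V_i$. Hence $\sum\tilde\ell_i^0\sim\mathcal N(0,\tau^2)$ is independent of $Q$. All the other terms are negligible, so $\operatorname{Kol}(d_1,Q+\tau\xi)\to0$.

If $\tau^2/\operatorname{tr}H^2\to0$, the term $\tau\xi$ is negligible too. Conversely, suppose that $\operatorname{Kol}(d_1,Q)\to0$. Then $\operatorname{Kol}(Q+\tau\xi,Q)\to0$. Center both variables at $Pm$ and divide by $(2P\operatorname{tr}H^2+\tau^2)^{1/2}$. Their fourth moments are uniformly bounded, by Rosenthal's inequality. The formula $EY^2=\int_0^\infty2t\Pr(|Y|>t)\,dt$ and dominated convergence show that their second moments differ by $o(1)$. That difference is $\tau^2/(2P\operatorname{tr}H^2+\tau^2)$. Since $c\le a_*\le1$, this proves (2.6). ∎

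## Appendix E. Power and the lower bound

*Proof of Proposition 4.* (a) Put $t_\gamma=\sigma_0+\mu N^\gamma$. By (B.1) and Lemma 2, each of $\lambda$, $E\|G\|^2$, $E|U|$, $E|\hat c_\alpha|$ and the left side of (B.3) is at most $Ct_\gamma$. Consequently,

$$E\big|d^\circ-\hat c_\alpha-\mu N^\gamma-\|\nu\|^2\big|\le C(t_\gamma+\|\nu\|\sqrt{t_\gamma})=o(\|\nu\|^2).$$

Markov's inequality gives the result.

(b) We combine the random-sign argument (Ingster and Suslina, 2003) with a contamination argument in the manner of Bahadur and Savage (1956).

Fix $\varsigma\in\{\pm1\}^m$. Let $u_{i1}$ be a uniform sign and put $u_{ik}=u_{i1}w_{ik}$. Here the $w_{ik}$ are signs, independent of one another and of the hub, with $Ew_{ik}=\theta\varsigma_kx_i$. Then $\rho_{ik}=\theta\varsigma_kx_i$, $\rho_k=0$ and $f_{ik}=w_{ik}$. Conditions (C2) and (C3) hold, $\|\nu\|^2=m\theta^2$, and $\sigma_0^2\le2m$ by (2.10).

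Relative to the null model $\theta=0$, the likelihood ratio is $\prod_{i,k}(1+\theta\varsigma_kx_iw_{ik})$. Its average over uniform $\varsigma$ has second moment

$$E_{\varsigma,\varsigma'}\prod_{i,k}(1+\theta^2\varsigma_k\varsigma_k'x_i^2)\le(\cosh\theta^2)^m\le e^{m\theta^4/2}.$$

By the Cauchy–Schwarz inequality, the average power is at most $\alpha+(e^{m\theta^4/2}-1)^{1/2}$.

For the other bound, modify the alternative indexed by $\varsigma$. Independently for each $i$, with probability $\pi_i=\theta|x_i|/(1+\theta|x_i|)$, replace all the $w_{ik}$ simultaneously by $-\varsigma_k\operatorname{sign}(x_i)$. The hub correlations become

$$(1-\pi_i)\theta\varsigma_kx_i-\pi_i\varsigma_k\operatorname{sign}(x_i)=0.$$

The modified law is thus a null model satisfying (C2). Its total variation distance from the alternative is at most $\sum_i\pi_i\le\theta\sqrt N$. The power at every member of the family is therefore at most $\alpha+\theta\sqrt N$. ∎
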